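# Cooperative model predictive control with imprecise actuators: iteration bounds independent of coupling strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of iterations that cooperative distributed model predictive control needs to approach centralized performance, without restricting the strength of the interactions. The plant is linear and stable with $m$ inputs, the cost is quadratic, each subsystem has its own convex input constraints, and the actuators have white gain errors of relative size $\delta>0$. If the subsystems exchange feedback policies, then $T\log(4T/\epsilon)$ iterations bring the expected cost within a factor $1+\epsilon$ of the centralized optimum for the same horizon, in which $T\le e\,m^2\kappa(1+\delta^{-2})^m$. The constant $\kappa$ describes the shape of the single-input frequency responses. It has a bound independent of the channel gains, the dead times and the input penalty.

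The proof rests on a limit to what any feedback can achieve: $m$ such actuators cannot cancel one another below a relative level of order $\delta^m$. We show that the exponent $m$ is necessary for this iteration. The iteration bound is polynomial in $m$ and $1/\delta$ if every input shows a fixed fraction of its effect within a fixed number of samples. It is also polynomial if only input trajectories are exchanged, at the price of an explicit factor in the cost. For bounded inputs and a finite horizon, we obtain a sublinear bound under additive input disturbances, with state or output feedback.

*Keywords:* Cooperative control; Distributed control; Model predictive control; Multiplicative noise; Fundamental limitations

## 1. Introduction

In cooperative model predictive control (MPC), each subsystem minimizes the plantwide objective over its own inputs, and the results are averaged. Stewart et al. [1] use suboptimal MPC theory [2] to show that the closed loop is stable for any number of these iterations. They also show that the iterates converge to the centralized, Pareto optimal solution. Neither result limits the strength of the dynamic coupling. But neither says how many iterations are needed for good performance.

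Convergence rates for this iteration and its relatives are known [3,4], as are iteration certificates for other MPC solvers [5,6]. They depend on the conditioning of the plantwide problem, which deteriorates as the plant gains grow relative to the input penalty. This is not a defect of the analysis. If the inputs of two subsystems have nearly the same effect, neither subsystem can make much progress alone, and convergence is arbitrarily slow. The performance guarantee is thus weakest for the strongly interacting plants that motivate cooperation.

The slow directions are those in which large input moves nearly cancel. It is classical in process control that these directions are also the most sensitive to actuator error [7]. This suggests that the performance the iteration is slow to deliver is unavailable to a centralized controller as well. For open-loop plans the point is immediate, because random gain errors add a diagonal term to the input penalty. For feedback it is not. A centralized controller can measure the error of one actuator, correct it with a faster one, correct the new error with a third, and so on. The open-loop conclusion is in fact false for such controllers.

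In this paper we determine how far such corrections can go, and we deduce an iteration bound that holds at every coupling strength. As an illustration, suppose every channel of the plant is first order with dead time, with a pole of modulus at most $\bar a<1$. Then the number of iterations needed to come within a factor $1+\epsilon$ of the centralized optimum is bounded in terms of $m$, $\delta$, $\bar a$ and $\epsilon$ alone. The gains, dead times, output weights, input penalties, local constraints, horizon and initial state are arbitrary.

This general result has two costs. The subsystems exchange feedback policies, such as scenario trees, and the bound is exponential in $m$. We prove that the exponent cannot be reduced for this iteration. We also give polynomial bounds for plants with short dead times and for the usual exchange of trajectories. State constraints are not treated.

Several ingredients come from earlier work. Control-dependent noise is classical in linear quadratic control [8] and has been studied in MPC [9,10] and in information theory [11]. Its regularizing effect on open-loop decisions is the mechanism of dropout in regression [12]. Our main inequality uses the matrix Szegő formula [13,14], and log-spectral arguments of this kind underlie Bode-type limitations [15]. The descent estimates in Lemma 6 are standard [3,4,16]. What is new, to our knowledge, is a coupling-independent lower bound on the plantwide Hessian over all feedback policies, its sharp exponent, and the resulting iteration bounds.

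Section 2 establishes the limit on cancellation. Section 3 applies it to cooperative MPC. Section 4 treats the exchange of trajectories, and Section 5 treats additive disturbances and output feedback. Section 6 proves that the exponent is necessary, and Section 7 gives an example.

**Notation.** The Euclidean norm is $|\cdot|$, the transpose is $'$, and the conjugate transpose is $^*$. For a random sequence $y$, we write $|y|_2^2=\sum_{k\ge0}\mathbb E|y(k)|^2$. The mean of $f(\omega)$ over $[-\pi,\pi]$ is $\langle f\rangle$. Scalar inputs are indexed by $j\in\mathbb I_{1:m}$, and subsystems by $i\in\mathbb I_{1:M}$. The $j$th column of $B$ is $B_j$.

## 2. Limits on cancellation by feedback

Consider the system and stage cost
$$x^+=Ax+Bv,\qquad \ell(x,v)=|Cx|^2+v'Rv \tag{2.1}$$
in which $A$ is stable, $R\succeq0$, and $v\in\mathbb R^m$ is the input that reaches the plant. Let $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ be $\sigma$-fields. We consider random sequences with $|v|_2<\infty$ for which $v(k)$ is $\mathcal F_{k+1}$-measurable.

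Let $\|v\|^2$ denote the expected total cost of $v$ from $x(0)=0$, and let $\hat v(\omega)=\sum_kv(k)e^{-\mathrm ik\omega}$. By Parseval's identity
$$\|v\|^2=\langle\operatorname{tr}\Phi S\rangle,\qquad S=\mathbb E\,\hat v\hat v^*,\qquad \Phi=R+G^*G \tag{2.2}$$
in which $G(\omega)=C(e^{\mathrm i\omega}I-A)^{-1}B$. The off-diagonal entries of $\Phi$ describe the interactions, and $\Phi$ may be singular at every frequency. Our bounds use only its diagonal, through
$$\alpha_j=\langle\Phi_{jj}\rangle,\qquad \beta_j=\max_\omega\Phi_{jj}(\omega),\qquad \gamma_j=\exp\langle\log\Phi_{jj}\rangle .$$
These satisfy $\gamma_j\le\alpha_j\le\beta_j$.

**Definition 1** (*Unpredictable input*). Let $\nu(k)=v(k)-\mathbb E[v(k)\mid\mathcal F_k]$ and $\eta\in(0,1]$. The sequence $v$ is $\eta$-unpredictable at scale $\sigma=(\sigma_1,\ldots,\sigma_m)$ if
$$|v_j|_2\le\sigma_j\quad\forall j,\qquad \sum_{k\ge0}\mathbb E\,\nu(k)\nu(k)'\succeq\eta\operatorname{diag}(\sigma_j^2).$$

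The definition allows $v(k)$ to depend on the past in any nonlinear and time-varying way.

We use the matrix Szegő formula [13,14]. For every integrable, Hermitian, positive semidefinite matrix function $S$,
$$\inf_\Pi\det\langle\Pi S\Pi^*\rangle=\exp\langle\log\det S\rangle . \tag{2.3}$$
The infimum is over matrix polynomials $\Pi(\omega)=I+\sum_{s\ge1}\Pi_se^{-\mathrm is\omega}$. The right side is zero if $\log\det S$ is not integrable.

**Theorem 2** (*Limit on cancellation*). *If $v$ is $\eta$-unpredictable at scale $\sigma$, then*
$$\|v\|^2\ge\frac{\eta^m}{e}\sum_j\gamma_j\sigma_j^2. \tag{2.4}$$

**Proof.** An input with $\sigma_j=0$ vanishes. Deleting it lowers $m$ and strengthens the claim, so we assume that $\Lambda=\operatorname{diag}(\sigma_j)$ is invertible.

For a polynomial $\Pi$ as above, $\Pi\hat v$ is the transform of $v(k)+\sum_{s\ge1}\Pi_sv(k-s)$, with $v=0$ at negative times. This term is the sum of $\nu(k)$ and an $\mathcal F_k$-measurable vector, and the two are uncorrelated. Therefore
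$$\langle\Pi S\Pi^*\rangle\succeq\sum_k\mathbb E\,\nu(k)\nu(k)'\succeq\eta\Lambda^2 .$$
Set $\tilde S=\Lambda^{-1}S\Lambda^{-1}$. By (2.3) and Definition 1,
$$\langle\log\det\tilde S\rangle\ge m\log\eta,\qquad \langle\operatorname{tr}\tilde S\rangle\le m .$$

Let $\psi(\omega)$ be the smallest eigenvalue of $\tilde S(\omega)$. For $m\ge2$, the arithmetic–geometric mean inequality for the other eigenvalues gives
$$\det\tilde S\le\psi\left(\frac{\operatorname{tr}\tilde S}{m-1}\right)^{m-1}.$$
Taking logarithms and applying Jensen's inequality,
$$\langle\log\psi\rangle\ge m\log\eta-(m-1)\log\frac m{m-1}\ge m\log\eta-1 .$$
The final bound also holds for $m=1$, since then $\psi=\det\tilde S$.

Finally, $\operatorname{tr}\Phi S=\operatorname{tr}(\Lambda\Phi\Lambda\tilde S)\ge\psi\sum_j\sigma_j^2\Phi_{jj}$. A second use of Jensen's inequality gives
$$\langle\psi\Phi_{jj}\rangle\ge\exp\big(\langle\log\psi\rangle+\langle\log\Phi_{jj}\rangle\big)\ge\eta^m\gamma_j/e ,$$
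and (2.4) follows from (2.2). □

A long chain of corrections needs time as well as actuators. For an integer $\tau\ge1$, define the cost that input $j$ produces within $\tau$ samples,
$$\lambda_j=R_{jj}+\sum_{t=0}^{\tau-1}|CA^tB_j|^2 .$$
Let $q\ge1$ be such that each component of $Cx$ is influenced by at most $q$ inputs. The choice $q=m$ is always allowed.

**Lemma 3** (*Short dead times*). *If $v$ is $\eta$-unpredictable at scale $\sigma$, then*
$$\|v\|^2\ge\eta\left(\frac{\eta}{9q}\right)^{\tau-1}\sum_j\lambda_j\sigma_j^2. \tag{2.5}$$

The proof is in the Appendix.

## 3. Cooperative model predictive control

### 3.1. Definitions

#### 3.1.1. Models

The $m$ inputs are partitioned among $M$ subsystems, with at most $\bar m$ in each. We write $u_{[i]}$ for the inputs of subsystem $i$, padded with zeros when convenient. A commanded input $\mathbf u$ is delivered to (2.1) as $v=v[\mathbf u]$, in which
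$$v_j(k)=(1+\delta\xi_j(k))\,u_j(k). \tag{3.1}$$
The vectors $\xi(k)$ are independent, with zero mean and identity covariance. The initial state is known, and $\mathcal F_k$ is generated by $\xi(0),\ldots,\xi(k-1)$. Thus each error becomes known one sample after it occurs. We set
$$\eta=\frac{\delta^2}{1+\delta^2}.$$

#### 3.1.2. Objective functions

The plantwide objective is
$$V(\mathbf u)=\sum_{k\ge0}\mathbb E\,\ell(x(k),v(k)).$$
The relative weights of the subsystems are absorbed in $C$ and $R$. We write $V_0$ for the nominal objective, with $\delta=0$. If the inputs vanish from time $N$ on, then $V$ consists of $N$ stage costs and the terminal penalty $x'Px$, in which $P=A'PA+C'C$.

The objective is quadratic, so for a linear functional $g_{\mathbf u}$ we have
$$V(\mathbf u+\mathbf h)=V(\mathbf u)+g_{\mathbf u}(\mathbf h)+\|\mathbf h\|_H^2,\qquad \|\mathbf h\|_H=\|v[\mathbf h]\| .$$
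The block diagonal part of this form is $\|\mathbf h\|_D^2=\sum_i\|\mathbf h_{[i]}\|_H^2$.

#### 3.1.3. Constraints

Fix a horizon $N\in\{1,2,\ldots,\infty\}$. A *policy* is a sequence $\mathbf u$ such that $u(k)$ is $\mathcal F_k$-measurable, $|\mathbf u|_2<\infty$, $u(k)=0$ for $k\ge N$, and almost surely
$$u_{[i]}(k)\in\mathbb U_i\qquad\forall i,k .$$
A *trajectory* is a deterministic policy. We use the word *plan* for either.

Let $J_N$ be the minimum of $V$ over all policies. Truncation shows that $J_N$ decreases to $J_\infty$. Every causal centralized controller that satisfies the constraints and has square-summable inputs generates a policy with $N=\infty$. Hence $J_\infty$ is the best cost that any such controller can attain.

The iteration runs over a product $\mathcal U=\mathcal U_1\times\cdots\times\mathcal U_M$ of closed convex sets of policies. Examples are all policies, all trajectories, and policies that are affine in the past errors.

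#### 3.1.4. Assumptions

**Assumption 4.**

(a) The matrix $A$ is stable.

(b) Each $\mathbb U_i$ is closed and convex and contains the origin.

(c) No $\Phi_{jj}$ vanishes identically.

(d) The error size $\delta$ is positive.

Since $\Phi_{jj}$ is rational, (c) gives $\gamma_j>0$. We define
$$\kappa=\max_j\beta_j/\gamma_j,\qquad \kappa_\tau=\max_j\beta_j/\lambda_j .$$
Statements involving $\kappa_\tau$ assume that every $\lambda_j$ is positive. Both constants can be found by testing one input at a time.

**Lemma 5** (*Independence of the coupling strength*). *The constant $\kappa$ is at most the largest value of*
$$\frac{\max_\omega|G_{lj}|^2}{\exp\langle\log|G_{lj}|^2\rangle}$$
*over the nonzero channels $G_{lj}$, or is $1$ if there are none. In particular, suppose each channel has the form $g_{lj}z^{-d_{lj}}/(z-a_{lj})$ with $|a_{lj}|\le\bar a<1$. Then $\kappa\le(1-\bar a)^{-2}$. If also every $d_{lj}<\tau$, then $\kappa_\tau\le(1-\bar a)^{-2}$.*

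The bound on $\kappa$ does not involve $R$. It is unchanged when each channel is multiplied by an arbitrary nonzero gain and an arbitrary delay.

#### 3.1.5. Cooperative model predictive control algorithm

At iterate $p$, subsystem $i$ computes a minimizer $\hat{\mathbf u}_{[i]}$ of $V$ over $\mathcal U_i$, with the other subsystems held at $\mathbf u^p$. The next iterate is
$$\mathbf u^{p+1}=\mathbf u^p+w(\hat{\mathbf u}-\mathbf u^p). \tag{3.2}$$
The step $w\in(0,1]$ is chosen so that
$$w\|v\|^2\le\sum_i\|v_{[i]}\|^2\qquad\forall v. \tag{3.3}$$
By the Cauchy–Schwarz inequality, $w=1/M$ is always valid. It gives the convex step of [1] with equal weights. If $R$ is block diagonal, $w=1/q$ is also valid. The minimizers exist because $V$ is coercive, by (3.7) and (3.8) below.

In closed loop we use either all policies or all trajectories. We start from $\mathbf u^0=0$, perform $p$ iterations, and apply the first input. At each later sample $k$, the inputs already applied are frozen and the end of the horizon moves to $k+N$. Any finite number of further iterations is then performed from the current plan. In the trajectory version, all remaining inputs are $\mathcal F_k$-measurable. Each of these problems separates over the histories up to time $k$, so only the history that occurred is solved. This is the usual shifted warm start. We denote the expected closed-loop cost by $J_{\rm cl}$.

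The following two lemmas record the properties that we need.

**Lemma 6** (*Convergence*). *The iterates remain in $\mathcal U$. Let $V^\star=\min_{\mathcal U}V$.*

(a) $\|\mathbf u^{p+1}-\mathbf u^p\|_D^2\le w\big(V(\mathbf u^p)-V(\mathbf u^{p+1})\big)$.

(b) *If $\mu\in(0,1]$ and $\|\mathbf h\|_H^2\ge\mu\|\mathbf h\|_D^2$ for all $\mathbf h\in\mathcal U-\mathcal U$, then*
$$V(\mathbf u^{p+1})-V^\star\le(1-w\mu)\big(V(\mathbf u^p)-V^\star\big).$$

(c) *For every $\mathbf z\in\mathcal U$,*
$$(1+wp)\big(V(\mathbf u^p)-V(\mathbf z)\big)\le V(\mathbf u^0)-V(\mathbf z)+\|\mathbf z-\mathbf u^0\|_D^2 .$$

*These statements use only that $V$ is a convex quadratic, that $\mathcal U$ is a convex product on which the minima are attained, and that $w\|\mathbf h\|_H^2\le\|\mathbf h\|_D^2$.*

**Lemma 7** (*Closed loop*). *For any numbers of iterations, the input constraints hold, $J_{\rm cl}\le V(\mathbf u^p)$, and $\sum_k\mathbb E|x(k)|^2$ is at most a constant times $|x(0)|^2$.*

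Lemmas 5–7 are proved in the Appendix.

### 3.2. Performance of cooperative model predictive control

**Theorem 8** (*Iteration bound*). *Given Assumption 4, let $T=1/(w\mu)$ for either of the values*
$$\mu=\frac{\eta^m}{e\,\bar m\kappa}\qquad\text{or}\qquad \mu=\frac{\eta}{\bar m\kappa_\tau}\left(\frac\eta{9q}\right)^{\tau-1}. \tag{3.4}$$
*The following hold for every horizon, initial state and product class $\mathcal U$.*

(a) *Each iteration multiplies $V(\mathbf u^p)-V^\star$ by at most $1-1/T$.*

(b) *If $\mathbf u^0=0\in\mathcal U$ and $p\ge T\log(4T/\epsilon)$, then $V(\mathbf u^p)\le(1+\epsilon)V^\star$.*

(c) *If, in addition, $\mathcal U$ consists of all policies, then*
$$J_{\rm cl}\le(1+\epsilon)J_N. \tag{3.5}$$

**Proof.** Let $\mathbf h$ be any square-summable sequence with $h(k)$ measurable with respect to $\mathcal F_k$. Set
$$\sigma_j^2=(1+\delta^2)|\mathbf h_j|_2^2=|v_j[\mathbf h]|_2^2 .$$
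The $j$th component of $v[\mathbf h]-\mathbb E\mathbf h$ has norm at most $\sigma_j$. Its unpredictable part is $\nu_j(k)=\delta\xi_j(k)h_j(k)$, so that $\sum_k\mathbb E\,\nu\nu'=\eta\operatorname{diag}(\sigma_j^2)$. Hence $v[\mathbf h]-\mathbb E\mathbf h$ is $\eta$-unpredictable at scale $\sigma$.

By the triangle and Cauchy–Schwarz inequalities within each subsystem,
$$\|\mathbf h\|_D^2\le\bar m\sum_j\beta_j\sigma_j^2. \tag{3.6}$$
Let $c_j$ be the coefficient of $\sigma_j^2$ in (2.4) for the first value of $\mu$, and in (2.5) for the second. In both cases $c_j\ge\mu\bar m\beta_j$. Therefore
$$\|v[\mathbf h]-\mathbb E\mathbf h\|^2\ge\sum_jc_j\sigma_j^2\ge\mu\|\mathbf h\|_D^2. \tag{3.7}$$

The response to a zero-mean input is orthogonal to every deterministic response. Thus
$$\|\mathbf h\|_H^2=\|\mathbb E\mathbf h\|^2+\|v[\mathbf h]-\mathbb E\mathbf h\|^2,\qquad V(\mathbf u)=V_0(\mathbb E\mathbf u)+\|v[\mathbf u]-\mathbb E\mathbf u\|^2. \tag{3.8}$$
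The first identity and (3.7) give $\|\mathbf h\|_H^2\ge\mu\|\mathbf h\|_D^2$. Since $\mu\le1$, Lemma 6(b) proves (a).

The second identity and (3.7) give $V(\mathbf u)\ge\mu\|\mathbf u\|_D^2$. The objective is the squared norm of an affine function of $\mathbf u$. So for every policy $\mathbf u$,
$$V(0)\le2V(\mathbf u)+2\|\mathbf u\|_H^2\le\left(2+\frac2{w\mu}\right)V(\mathbf u)\le4T\,V(\mathbf u). \tag{3.9}$$
Taking the minimizer in (3.9) and applying (a), we obtain $V(\mathbf u^p)-V^\star\le4Te^{-p/T}V^\star$. This proves (b). Part (c) follows from Lemma 7. □

For $w=1/M$, the first value in (3.4) gives
$$T=e\,M\bar m\,\kappa\,(1+\delta^{-2})^m .$$
For $w=1/q$, the second value gives a bound that does not depend on the number of subsystems.

**Remark 1.** The proof applies to more general gains $v_j=\theta_ju_j$. It requires only
$$\operatorname{Cov}(\theta(k)\mid\mathcal F_k)\succeq\eta\operatorname{diag}\big(\mathbb E[\theta_j(k)^2\mid\mathcal F_k]\big),$$
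with these conditional second moments bounded above and away from zero. One replaces $\mathbb E\mathbf h$ by $\mathbb Ev[\mathbf h]$ throughout. For example, independent packet losses satisfy the condition with $\eta$ equal to the loss probability.

**Remark 2.** In the model of [1], each block of states is driven by one subsystem. Suppose such a model has unstable modes, but none on the unit circle. Take $N=\infty$, and require also $|x|_2<\infty$. This is a closed affine condition on each $\mathbf u_{[i]}$ separately. Differences of admissible policies still satisfy (2.2), so Theorem 2 and (3.6) apply to them. Theorem 8(a), with $w=1/M$ and the first value of $\mu$, therefore holds from any admissible initial policy.

**Remark 3.** Coupled input constraints are handled in [1] by giving the coupled inputs to every subsystem and averaging the $M$ resulting plans. Each subsystem then does at least as well as it would if the coupled inputs belonged to subsystem 1 alone. The proof of Lemma 6(b) is unchanged. Theorem 8 therefore holds for that scheme, with $w=1/M$ and with $\bar m$ the size of the largest augmented subsystem.

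## 4. Exchanging trajectories

A policy is a large object. We now restrict the subsystems to trajectories, as in [1], and still compare with the best feedback policy. For a trajectory, (2.2) and (3.8) give
$$V(\mathbf u)=V_0(\mathbf u)+\delta^2\sum_j\alpha_j|\mathbf u_j|_2^2,\qquad \alpha_j=R_{jj}+B_j'PB_j. \tag{4.1}$$
The subproblems are thus the nominal ones, with $R$ replaced by $R+\delta^2\operatorname{diag}(\alpha_j)$.

**Theorem 9** (*Trajectories*). *Given Assumption 4, let $\mathcal U$ consist of all trajectories and let $T_0=\bar m\kappa/(w\eta)$. If $p\ge T_0\log(4T_0/\epsilon)$, then*
$$J_{\rm cl}\le(1+\epsilon)\,\Gamma J_N,\qquad \Gamma=\min\left\{e\kappa\,\eta^{1-m},\ \left(\frac{9q}\eta\right)^{\tau-1}\max_j\frac{\alpha_j}{\lambda_j}\right\}.$$

**Proof.** For deterministic $\mathbf h$, and with $\sigma$ as in the proof of Theorem 8,
$$\|v[\mathbf h]-\mathbf h\|^2=\eta\sum_j\alpha_j\sigma_j^2\ge\frac\eta{\bar m\kappa}\|\mathbf h\|_D^2 .$$
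The proof of Theorem 8 therefore applies with $\mu=\eta/(\bar m\kappa)$, and it gives $J_{\rm cl}\le(1+\epsilon)V^\star$.

Let $\mathbf u$ be an optimal policy, with scale $\sigma$. Its mean is an admissible trajectory because the sets $\mathbb U_i$ are closed and convex. For the choice of $c_j$ that attains the minimum in $\Gamma$, we have $\eta\alpha_j\le\Gamma c_j$. Also $\Gamma\ge1$. By (4.1), (3.7) and (3.8),
$$V^\star\le V(\mathbb E\mathbf u)\le V_0(\mathbb E\mathbf u)+\eta\sum_j\alpha_j\sigma_j^2\le\Gamma\Big(V_0(\mathbb E\mathbf u)+\sum_jc_j\sigma_j^2\Big)\le\Gamma J_N .\qquad\square$$

For $\tau=1$ the factor satisfies
$$\Gamma\le\max_j\frac{R_{jj}+B_j'PB_j}{R_{jj}+|CB_j|^2},$$
which does not involve $\delta$. If the state penalty $C'C$ is positive definite, this is at most the largest eigenvalue of $(C'C)^{-1}P$, for every $B$ and $R$.

We can also say what the nominal algorithm achieves with no retuning.

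**Corollary 10** (*Early termination*). *Given Assumption 4 and $R\succ0$, apply (3.2) to the nominal objective $V_0$ over trajectories, starting from zero. Then for all $p\ge1$,*
$$V_0(\mathbf u^p)\le\left(1+\frac{5T}{wp}\right)J_N .$$
*Here $T$ and $J_N$ are those of Theorem 8, for any $\delta>0$.*

**Proof.** Let $\mathbf u$ be an optimal policy for the chosen $\delta$, and set $\mathbf z=\mathbb E\mathbf u$. By (3.7)–(3.9),
$$V_0(\mathbf z)\le J_N,\qquad \sum_i\|\mathbf z_{[i]}\|^2\le\|\mathbf u\|_D^2\le TJ_N,\qquad V_0(0)\le4TJ_N .$$
Apply Lemma 6(c) to $V_0$. □

In this sense, stopping the nominal iteration after a coupling-independent number of steps costs little more than imprecise actuators would cost the best centralized controller.

## 5. Additive disturbances and output feedback

Hard input bounds allow the same argument to work for additive errors. Let $N$ be finite, and suppose the constraints imply $|u_j|\le r_j$. In place of (3.1), consider
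$$x^+=Ax+B(u+d)+f,\qquad v=u+d .$$
For $k<N$, the disturbance $d(k)$ is $\mathcal F_{k+1}$-measurable and satisfies
$$\mathbb E[d(k)\mid\mathcal F_k]=0,\qquad \mathbb E[d(k)d(k)'\mid\mathcal F_k]=\delta^2\operatorname{diag}(r_j^2).$$
Both $d$ and $f$ vanish from time $N$ on. The initial state, the sequence $f$ and any sensor noise have finite variance and are $\mathcal F_0$-measurable.

The controllers need not know all of $\mathcal F_k$. We let $\mathcal U_i$ consist of the admissible inputs for which $u_{[i]}(k)$ is measurable with respect to a given $\sigma$-field contained in $\mathcal F_k$. For linear sensors, take the $\sigma$-field generated by the measurements up to time $k$ with the known effect of $u$ subtracted. Then $\mathcal U$ represents all causal output feedback controllers that satisfy the constraints [17].

**Theorem 11** (*Additive disturbances*). *Given Assumption 4 and the conditions of this section, let $T=e\bar m\kappa/(w\eta^m)$ and $\mathbf u^0=0$. Then for all $p\ge1$,*
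$$V(\mathbf u^p)\le\left(1+\frac{5T}{wp}\right)V^\star .$$

**Proof.** The sets $\mathcal U_i$ are bounded, closed and convex, so all minima are attained. Let $\mathbf z$ be optimal, and let $v=\mathbf z+d$. The sequence $v-\mathbb E[v\mid\mathcal F_0]$ is $\eta$-unpredictable at the scale $\sigma_j^2=N(1+\delta^2)r_j^2$. Its response is orthogonal to every $\mathcal F_0$-measurable response. By Theorem 2,
$$V^\star\ge\frac{\eta^m}e\sum_j\gamma_j\sigma_j^2 .$$
In this setting $\|\mathbf h\|_H=\|\mathbf h\|$. Hence $\|\mathbf z\|_D^2\le\bar m\sum_j\beta_j\sigma_j^2\le wTV^\star$. As in (3.9), it follows that $V(0)\le4TV^\star$. Lemma 6(c) completes the proof. □

## 6. Necessity of the exponent

We return to the model (3.1). The following plant lets feedback use all $m$ actuators in a single chain of corrections.

**Theorem 12** (*Lower bound*). *Let $m\ge2$ and $0<\delta\le1/25$. There exist an initial state and a plant satisfying Assumption 4, with one unconstrained input per subsystem, $\kappa\le5$ and $\kappa_m\le5$, for which the following holds. Suppose the closed loop of Section 3.1.5 uses $w=1/m$, any horizon, and at most*
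$$\bar p=\frac{(5\delta)^{-2m}}{500}$$
*iterations per sample. Then $J_{\rm cl}\ge2J_\infty>0$.*

**Proof.** *The plant.* Let $a=5\delta\le1/5$ and $b=5a^m$. Let $O$ be the orthogonal cosine matrix
$$O_{0j}=\frac1{\sqrt m},\qquad O_{tj}=\sqrt{\frac2m}\cos\frac{\pi t(2j-1)}{2m},\quad t\in\mathbb I_{1:m-1}.$$
Write $(s_0,\ldots,s_{m-1})=Ov$. The states are $z_1,\ldots,z_m$ and $r_1,r_2,r_3$, with
$$z_1^+=s_0/a,\qquad z_{t+1}^+=(z_t+s_t)/a,\quad t\in\mathbb I_{1:m-1},$$
$$r_1^+=0,\qquad r_2^+=r_1,\qquad r_3^+=r_2+s_1 .$$
The stage cost is $(a^mz_m)^2+(br_3)^2$. Initially $r_1=1$ and all other states are zero. The matrix $A$ is nilpotent, and $V(0)=b^2$.

We have
$$m\Phi_{jj}(\omega)=\Big|1+\sum_{t=1}^{m-1}\sqrt m\,O_{tj}a^te^{\mathrm it\omega}\Big|^2+mb^2O_{1j}^2 .$$
The sum has modulus at most $\sqrt2\,a/(1-a)\le\sqrt2/4$, and the last term is at most $50a^{2m}\le0.08$. Hence
$$2/5\le m\Phi_{jj}\le2. \tag{6.1}$$
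This gives $\kappa\le5$. Every impulse response ends within $m$ samples, so $\lambda_j=\alpha_j$ for $\tau=m$, and $\kappa_m\le5$ as well.

*A good centralized policy.* Write $\bar s=Ou$ and $n=Ov-\bar s$. Since $O$ is orthogonal,
$$\mathbb E[n(k)\mid\mathcal F_k]=0,\qquad \mathbb E[|n(k)|^2\mid\mathcal F_k]=\delta^2|\bar s(k)|^2 .$$
Choose $\bar s(0)=(a,0,\ldots,0)$, and $\bar s(k)=(0,-z_1(k),\ldots,-z_{m-1}(k))$ for $k\ge1$. Then
$$z(1)=(1,0,\ldots,0)+n(0)/a,\qquad z(k+1)=n(k)/a\quad(k\ge1).$$
Let $Z_k=\mathbb E|z(k)|^2$. We have $Z_1=1+\delta^2$ and $Z_{k+1}\le Z_k/25$. Thus $\sum_{k\ge1}Z_k\le1.05$ and $\sum_{k\ge2}Z_k\le0.042$. The first term of the cost sums to at most $1.05a^{2m}=0.042b^2$.

For the second term,
$$r_3(1)=n_1(0),\qquad r_3(2)=-n_0(0)/a+n_1(1),\qquad r_3(k+1)=-z_1(k)+n_1(k)\quad(k\ge2).$$
Therefore
$$|r_3|_2^2\le\delta^2a^2+\delta^2+\delta^2\sum_{k\ge1}Z_k+\sum_{k\ge2}Z_k\le0.05 .$$
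It follows that $J_\infty\le b^2/10$. By (3.9), $J_\infty>0$.

*The cooperative closed loop.* Let $\mathbf u$ be the plan after the iterations at samples $0$ and $1$. It is reached from zero in at most $2\bar p$ steps, and the total decrease in cost is at most $b^2$. By Lemma 6(a) and the Cauchy–Schwarz inequality, $\|\mathbf u\|_D^2\le2\bar p\,b^2/m$. By (6.1),
$$\mathbb E\,s_1(1)^2\le|v[\mathbf u]|_2^2\le\frac{5m}2\|\mathbf u\|_D^2\le5\bar p\,b^2=\frac14 .$$
Since $r_3(2)=1+s_1(1)$, we obtain $\mathbb E\,r_3(2)^2\ge1/4$, whatever is done at later samples. Hence $J_{\rm cl}\ge b^2/4\ge2J_\infty$. □

On this plant, Theorem 8 with $N=\infty$ shows that $O(m\eta^{-m}\log(m\eta^{-m}))$ iterations suffice for a factor of two. For fixed $m$, the worst-case iteration count is therefore of order $\delta^{-2m}$ as $\delta\to0$, up to a logarithm. The same plant shows that the exponent $\tau$ in (3.4) cannot be reduced. The construction has $R=0$, but its estimates have enough slack to allow a small $R\succ0$.

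## 7. Example

Consider two subsystems whose inputs have nearly the same effect:
$$y_1^+=v_1+v_2,\qquad y_2^+=s(v_1-v_2)+r,\qquad r^+=0 .$$
The stage cost is $y_1^2+y_2^2$, and the initial state is $y=0$, $r=1$. The interaction becomes stronger as $s\downarrow0$, while $\kappa=1$ for every $s$. Only the first move is useful, and its expected cost is
$$V=(u_1+u_2)^2+\big(1+s(u_1-u_2)\big)^2+\delta^2(1+s^2)(u_1^2+u_2^2).$$

Starting from zero with $w=1/2$, the iterates satisfy $u_1=-u_2$. Each iteration multiplies the cost gap by $(1-\chi/2)^2$, in which
$$\chi=\frac{2s^2+\delta^2(1+s^2)}{(1+s^2)(1+\delta^2)} .$$
For $\delta=0$, the rate $\chi$ tends to zero with $s$. For $\delta>0$, we have $\chi\ge\eta$ for all $s$.

The nominal Pareto optimum has expected cost $\delta^2(1+s^2)/(2s^2)$, whereas
$$J_\infty=\frac{\delta^2(1+s^2)}{2s^2+\delta^2(1+s^2)} .$$
Table 1 evaluates these formulas. When the nominal iteration is very slow, its limit is far worse than applying no input, which costs $1$.

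**Table 1.** Iterations needed to reduce the cost gap by a factor of 100, and expected costs, for $\delta=0.1$.

| $s$ | Iterations on $V_0$ | Iterations on $V$ | Expected cost of the nominal optimum | $J_\infty$ |
|---|---|---|---|---|
| $0.1$ | $232$ | $155$ | $0.505$ | $0.336$ |
| $0.01$ | $2.3\times10^4$ | $455$ | $50.0$ | $0.980$ |
| $0.001$ | $2.3\times10^6$ | $464$ | $5.0\times10^3$ | $1.000$ |

## 8. Conclusion

For stable linear plants with quadratic costs and local convex input constraints, random actuator gain errors remove the dependence of cooperative MPC on the coupling strength. When policies are exchanged, a number of iterations determined by the precision, the number of inputs, the shape of the single-input responses and the desired accuracy gives nearly centralized performance. The reason is that feedback cannot make $m$ imprecise actuators cancel below a relative level of order $\delta^m$.

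The resulting exponent is sharp for the cooperative iteration, and it is smaller for plants with short dead times. Exchanging trajectories needs only a retuned input penalty and a polynomial number of iterations, at the price of the factor $\Gamma$ in the cost. Integrating modes, unstable modes shared between subsystems, and hard state constraints remain open.

## Appendix A. Further proofs

**Proof of Lemma 3.** Let $G_t=CA^tB$ and
$$y(k)=Cx(k+1)=\sum_{t=0}^kG_tv(k-t).$$
Put $a_t^2=\sum_j|CA^tB_j|^2\sigma_j^2$. Each row of $G_t$ has at most $q$ nonzero entries, so $|G_tv|_2\le\sqrt q\,a_t$. Definition 1 gives $|G_t\nu|_2\ge\sqrt\eta\,a_t$.

For $k\ge t$, define
$$(\Delta_ty)(k)=\mathbb E[y(k)\mid\mathcal F_{k-t+1}]-\mathbb E[y(k)\mid\mathcal F_{k-t}],$$
and set it to zero for $k<t$. The map $\Delta_t$ is an orthogonal projection. It annihilates the terms $G_sv(k-s)$ with $s>t$, and it maps the term with $s=t$ to $G_t\nu(k-t)$. Hence
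$$\sqrt\eta\,a_t\le|y|_2+\sqrt q\sum_{s<t}a_s .$$

Let $\rho=\sqrt{q/\eta}\ge1$ and $b_t=\sum_{s\le t}a_s$, with $b_{-1}=0$. Then $b_t\le|y|_2/\sqrt\eta+2\rho\,b_{t-1}$. By induction, $b_t\le(3\rho)^t|y|_2/\sqrt\eta$. Therefore
$$|y|_2^2\ge\eta\left(\frac\eta{9q}\right)^{\tau-1}\sum_{t<\tau}a_t^2 .$$
Adding the inequality $\sum_k\mathbb E\,v'Rv\ge\sum_k\mathbb E\,\nu'R\nu\ge\eta\sum_jR_{jj}\sigma_j^2$ gives (2.5). □

**Proof of Lemma 5.** Write $\Phi_{jj}=\sum_lf_l$, in which the $f_l$ are the nonzero functions among $R_{jj}$ and the $|G_{lj}|^2$. By Jensen's inequality,
$$\sum_l\frac{\exp\langle\log f_l\rangle}{\gamma_j}=\sum_l\exp\big\langle\log(f_l/\Phi_{jj})\big\rangle\le\sum_l\langle f_l/\Phi_{jj}\rangle=1 .$$
Also $\beta_j\le\sum_l\max f_l$. Thus $\beta_j/\gamma_j$ is at most the largest of the corresponding ratios for the $f_l$. The ratio for a constant is $1$, which proves the first claim.

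For a first-order channel with dead time, $|G_{lj}|^2$ has geometric mean $g_{lj}^2$ and maximum $g_{lj}^2/(1-|a_{lj}|)^2$. The $(l,j)$ entry of $CA^tB$ equals $g_{lj}$ at $t=d_{lj}$. The remaining claims follow. □

**Proof of Lemma 6.** Feasibility follows from convexity. Write $\mathbf u=\mathbf u^p$ and $\mathbf u^+=\mathbf u^{p+1}$, and define
$$F(\mathbf h)=g_{\mathbf u}(\mathbf h)+\|\mathbf h\|_D^2=\sum_i\big(V(\mathbf u+\mathbf h_{[i]})-V(\mathbf u)\big).$$
Since $\mathcal U$ is a product, $\hat{\mathbf u}-\mathbf u$ minimizes $F$ over $\mathcal U-\mathbf u$. The optimality condition for this quadratic gives
$$F(\hat{\mathbf u}-\mathbf u)+\|\mathbf z-\hat{\mathbf u}\|_D^2\le F(\mathbf z-\mathbf u)\qquad\forall\mathbf z\in\mathcal U. \tag{A.1}$$
By (3.3),
$$V(\mathbf u^+)\le V(\mathbf u)+wF(\hat{\mathbf u}-\mathbf u). \tag{A.2}$$

Taking $\mathbf z=\mathbf u$ in (A.1) gives $F(\hat{\mathbf u}-\mathbf u)\le-\|\hat{\mathbf u}-\mathbf u\|_D^2$. With (A.2) and (3.2), this proves (a).

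For (b), let $\mathbf u+\mathbf h$ be optimal. Then $\mathbf u+\mu\mathbf h\in\mathcal U$, and
$$F(\hat{\mathbf u}-\mathbf u)\le F(\mu\mathbf h)\le\mu\big(g_{\mathbf u}(\mathbf h)+\|\mathbf h\|_H^2\big)=\mu\big(V^\star-V(\mathbf u)\big).$$
Substitute this in (A.2).

For (c), convexity gives
$$F(\mathbf z-\mathbf u)\le V(\mathbf z)-V(\mathbf u)+\|\mathbf z-\mathbf u\|_D^2,$$
$$\|\mathbf z-\mathbf u^+\|_D^2\le(1-w)\|\mathbf z-\mathbf u\|_D^2+w\|\mathbf z-\hat{\mathbf u}\|_D^2 .$$
Combining these with (A.1) and (A.2),
$$V(\mathbf u^+)+\|\mathbf z-\mathbf u^+\|_D^2\le V(\mathbf u)+\|\mathbf z-\mathbf u\|_D^2-w\big(V(\mathbf u)-V(\mathbf z)\big).$$
Sum over the iterates, and use that the cost is nonincreasing. □

**Proof of Lemma 7.** The plan from one sample is feasible at the next, and no iteration increases $V$. The plan held after sample $k$ therefore has cost at most $V(\mathbf u^p)$. It agrees with the applied inputs through time $k$. Letting $k\to\infty$ gives $J_{\rm cl}\le V(\mathbf u^p)$.

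By (3.7) and (3.8), the squared $|\cdot|_2$ norm of each of these plans is at most a constant times $V(0)=x(0)'Px(0)$. The applied inputs inherit this bound. Since $A$ is stable, the bound on the states follows. □
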